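\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathbb W}
\newcommand{\Uball}{\mathbb B}
\newcommand{\nullv}{\mathbf 0}
\newcommand{\Solv}{\mathcal R}
\newcommand{\Dset}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{{\rm D}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\vol}{\operatorname{vol}}
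\newcommand{\ccap}{\operatorname{cap}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\Tang}[2]{{\rm T}(#1;#2)}
\newcommand{\Ncone}[2]{{\rm N}(#1;#2)}
\newcommand{\VOP}{({\mathcal P}_p)}
\newcommand{\CQ}{(\mathcal{CQ})}

\begin{document}

\title{On the generic validity of efficiency conditions for vector optimization
problems with uncertain cone constraints:\\ a Sard theorem for convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficiency conditions in robust vector optimization depend on a constraint
qualification, which has to be assumed at solutions not known in advance.
It is proved here that, for almost every right-hand side of an uncertain cone
constraint, Robinson's qualification holds at all robust feasible points.
The uncertainty set is an arbitrary set, the cone is any solid closed convex
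cone in a Banach space, and the data are only required to be of class $C^n$
in the $n$ decision variables, uniformly in the uncertain parameter. Error
bounds, exact penalization and a multiplier rule follow, with one exceptional
set serving all criteria. The result rests on a Sard theorem for a $C^n$
mapping from $\R^n$ into a Banach space, relative to an arbitrary closed convex
set, with no semialgebraicity or stratification assumption. The order $n$ is
optimal, and right-hand sides which do not depend on the scenario are shown to
be insufficient, even for quadratic constraints.
\end{abstract}

\noindent{\bf Keywords:} Vector optimization problem; data uncertainty;
constraint qualification; multiplier rule; Sard theorem; Haar null set.


\section{Introduction}

Consider the robust counterpart, in the sense of \cite{BenNem98}, of a vector
optimization problem with an uncertain cone constraint:
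$$
  {\rm Min}_K\, f(x)\ \hbox{ with $x\in S$ subject to }\
  g(\omega,x)\in p(\omega)+C,\quad\forall\omega\in\Omega.  \leqno\VOP
$$
The criterion $f$ maps $\R^n$, $n\ge1$, into a real Banach space $\Y$, ordered
by a convex cone $K$ with $\inte K\ne\varnothing$. The set $S\subseteq\R^n$ is
closed, $C$ is a closed convex cone in a real Banach space $\Z$, and $\Omega$
is a nonempty set of scenarios. The constraint is described by
$g:\Omega\times\R^n\longrightarrow\Z$ and by the right-hand side
$p:\Omega\longrightarrow\Z$. If $\Solv_p$ stands for the feasible region, a point
$\bar x\in\Solv_p$ is a local weakly efficient (w-eff.) solution when no
$x\in\Solv_p$ close to $\bar x$ satisfies $f(x)\in f(\bar x)-\inte K$.

Uderzo \cite{Uder21} studied such problems without imposing any structure on
$\Omega$. He wrote the constraint as the set-valued inclusion
$G_p(x)\subseteq C$, where $G_p(x)=\{g(\omega,x)-p(\omega):\ \omega\in\Omega\}$,
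and measured its violation by the merit function
$$
  \nu_p(x)=\sup_{\omega\in\Omega}\dist{g(\omega,x)-p(\omega)}{C}.
$$
His efficiency conditions come from an error bound for $\nu_p$. This is derived
from a slope condition, called $\CQ$, which is in turn ensured by assuming $G_p$
to be metrically $C$-increasing around the solution. Qualifications at the
solution are assumed likewise in the theory of nonconvex infinite programs
(see \cite{MorNgh13}). One is thus led to ask how many problems these theories
cover: is a robust constraint system qualified as a rule, or only by exception?

For finitely many smooth inequalities the answer is classical. Spingarn and
Rockafellar \cite{SpiRoc79} deduced from Sard's theorem that almost every
right-hand side makes all feasible points regular. Their argument extends to
cones which can be cut into smooth manifolds, as in semidefinite programming
\cite{Shap97}, and to semialgebraic or stratifiable problems
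\cite{BoHoPa18,DrIoLe16,Ioff08}. Barbet, Dambrine, Daniilidis and Rifford
\cite{BaDaDa13,BDDR16} proved Sard theorems which apply to infinitely many
inequalities, when the index set is either countable and compact, or a compact
manifold on which the data are sufficiently smooth. Genericity is also known in
semi-infinite programming if one may perturb the constraint functions
themselves, as functions of $x$ \cite{JoTwWe92}. Finally, for a scalar criterion,
Clarke \cite{Clar76} obtained multipliers for almost all right-hand sides of
finitely many inequalities from the monotonicity of the value function, with no
use of higher smoothness. That result has no vector analogue, as
Proposition \ref{pro:sharp}(a) will show.

None of these results settles the case of a general $\Omega$ and a general $C$,
when only the right-hand side is perturbed. The obstruction is already present
if $g$ is affine in $\omega$. The constraint then requires a smooth mapping to
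take values in a convex set determined by $\Omega$ and $C$, and this set can be
arbitrary. Its boundary may be twice differentiable only almost everywhere,
whereas Sard's theorem in $n$ variables needs $n$ derivatives \cite{Whit35}.

The main result below (Theorem \ref{thm:sard}) says that convexity entirely
replaces the missing smoothness. In finite dimensions it reads as follows:
{\it if $\Phi:\R^n\longrightarrow\R^m$ is of class $C^n$ and
$\Dset\subseteq\R^m$ is any closed convex set, then for almost every $p\in\R^m$
Robinson's constraint qualification holds at every solution of
$\Phi(x)\in p+\Dset$.} This appears to be new even for $\Phi$ of class
$C^\infty$. The theorem is proved, with the same order of smoothness, for
mappings into a Banach space, where ``almost every'' refers to Haar null sets.
It can therefore be applied to $\Phi(x)=g(\cdot,x)$. For a solid cone $C$ and,
for instance, a convex semialgebraic $S$, it follows that $\CQ$ holds throughout
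$\Solv_p$ for almost every $p$, whatever $\Omega$ is (Theorem \ref{thm:cq}).
Exact penalization and a multiplier rule then hold at all local w-eff. solutions,
for all criteria at once (Theorem \ref{thm:eff}).

The proof approximates $\Phi$ by Taylor polynomials on small cubes, as in
Yomdin's proof of Sard's theorem \cite{Yomd83}. The algebraic estimates used
there are not available in the presence of $\Dset$. Instead, critical points of
polynomials are represented, uniformly in the scale, through differences of
parallel faces of convex sets. This representation survives the addition of a
further convex set, and it leads to a volume bound by the cap covering method of
Ewald, Larman and Rogers \cite{EwLaRo70}. That method was applied to differences
of convex functions in \cite{FuPoRa17,PavZaj07}; in \cite{FuPoRa17} it yields
general position after almost every rigid motion. Here only translations are
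allowed.

The paper is arranged as follows. Section \ref{Sect:2} recalls Haar null sets
and proves the estimate on caps. Section \ref{Sect:3} is devoted to the Sard
theorem. Section \ref{Sect:4} derives the consequences for $\VOP$ and shows that
the hypotheses are needed.

As for notation, $\ball{x}{r}$ is the closed ball with center $x$ and radius $r$,
and $\Uball=\ball{\nullv}{1}$. The spaces $\R^m$ carry the Euclidean norm, and
$\vol$ is the outer Lebesgue measure. The symbols $\conv A$ and $\cone A$ denote
the convex hull of $A$ and the smallest convex cone containing
$A\cup\{\nullv\}$. The negative dual cone of $A$ is
$A^\ominus=\{x^*:\ \langle x^*,x\rangle\le0,\ \forall x\in A\}$, and
$A^\oplus=-A^\ominus$. For a convex set $A$ and $x\in A$, the normal cone is
$\Ncone{A}{x}=(A-x)^\ominus$, and the tangent cone $\Tang{A}{x}$ is the closure
of $\cone(A-x)$. Fr\'echet derivatives are denoted by $\D$, adjoints by a star,
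and multi-indices by $\alpha,\beta$.


\section{Basic tools of analysis}  \label{Sect:2}

Let $\W$ be a real Banach space. Following \cite{Chri72,HuSaYo92}, a Borel set
$E\subseteq\W$ is called {\it Haar null} (or shy) if some Borel probability
measure $\mu$ with compact support satisfies $\mu(E+w)=0$ for every $w\in\W$.

\begin{definition}[Negligible set]
A subset of $\W$ is said to be {\it negligible} if it is contained in a countable
union of closed Haar null sets.
\end{definition}

\begin{remark}  \label{rem:haar}
Countable unions of Haar null sets are Haar null, Haar null sets have empty
interior, and in finite dimensions they are exactly the Borel sets of Lebesgue
measure zero (see \cite{HuSaYo92}). A negligible set is therefore small both in
measure and in the sense of Baire category. In particular, its complement is
dense.
\end{remark}

Given a nonempty compact convex set $A\subseteq\R^m$, a vector $a\in\R^m$ and
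$\epsilon\ge0$, define
$$
  \ccap(A,a,\epsilon)=\{y\in A:\ \langle a,y'-y\rangle\le\epsilon,\
  \forall y'\in A\}.
$$
For $\epsilon=0$ this is the face of $A$ on which $\langle a,\cdot\rangle$ is
maximal.

\begin{remark}  \label{rem:centroid}
If $B\subseteq\R^m$ is a compact convex set with nonempty interior and centroid
$b$, then $b-B\subseteq m(B-b)$, by a classical theorem of Minkowski and Radon
(see \cite{Schn14}). Hence $\vol(B-B)\le(m+1)^m\vol B$, and an affine function $d$
which is nonnegative on $B$ satisfies $d\le(m+1)d(b)$ on $B$.
\end{remark}

The next estimate is obtained by the covering technique of \cite{EwLaRo70}.

\begin{lemma}[Differences of parallel caps]  \label{lem:caps}
Let $A_1,A_2\subseteq R\Uball\subseteq\R^m$ be nonempty compact convex sets and
let $\epsilon>0$. Then
$$
  \vol\bigcup_{\|a\|\ge1}\bigl[\ccap(A_1,a,\epsilon)-\ccap(A_2,a,\epsilon)\bigr]
  \le c\,\epsilon,
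$$
where $c$ depends only on $m$ and $R$.
\end{lemma}

\begin{proof}
One may assume $\epsilon<1/3$. Since normalizing $a$ enlarges the caps, only unit
vectors need be considered. Put $A=A_1+A_2+\Uball$ and
$B_a=\ccap(A,a,2\epsilon)$, and let $b_a$ be the centroid of $B_a$. Choose a
maximal family of unit vectors $a_i$ for which the sets
$\frac12(b_{a_i}+B_{a_i})\subseteq B_{a_i}$ are pairwise disjoint. It is
countable, because these sets have interior points. If
$\ball{y_0}{1}\subseteq A$, the $3\epsilon$-enlargement of
$(1-3\epsilon)A+3\epsilon y_0$ lies in $A$, so this homothetic copy of $A$ meets
no $B_a$. Consequently
\begin{equation}  \label{eq:packing}
  2^{-m}\sum_i\vol B_{a_i}\le[1-(1-3\epsilon)^m]\vol A\le3m\epsilon\vol A.
\end{equation}

Set $\epsilon'=4(m+1)\epsilon$ and $B_i'=\ccap(A,a_i,\epsilon')$. A homothety of
ratio $1/(2m+2)$, centered at a point of $\ccap(A,a_i,0)$, maps $B_i'$ into
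$B_{a_i}$. By Remark \ref{rem:centroid},
\begin{equation}  \label{eq:diffbody}
  \vol(B_i'-B_i')\le(m+1)^m(2m+2)^m\vol B_{a_i}.
\end{equation}

Now let $\|a\|=1$. By maximality there are $i$ and $y\in B_a$ with
$\frac12(b_a+y)\in B_{a_i}$. The affine function
$d=\max_A\langle a_i,\cdot\rangle-\langle a_i,\cdot\rangle$ is nonnegative on $A$,
so $d(b_a)\le4\epsilon$, and Remark \ref{rem:centroid} gives $B_a\subseteq B_i'$.
If $y_l\in\ccap(A_l,a,\epsilon)$ for $l=1,2$, then
$y_1+y_2+a\in B_a\subseteq B_i'$. The maximum of $\langle a_i,\cdot\rangle$ on $A$
is the sum of its maxima on $A_1$, $A_2$ and $\Uball$. This implies, first, that
$y_l\in\ccap(A_l,a_i,\epsilon')$ and, second, that each of these two caps lies in
a translate of $B_i'$. Thus $y_1-y_2$ belongs to a translate of $B_i'-B_i'$ which
depends only on $i$. It remains to combine (\ref{eq:packing}) and
(\ref{eq:diffbody}).
\end{proof}


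\section{Constraint qualification via a Sard theorem for convex sets}
\label{Sect:3}

\begin{definition}[Critical right-hand side]
Let $\Phi:\R^n\longrightarrow\W$ be differentiable and let $\Dset\subseteq\W$ be
closed and convex. An element $p\in\W$ is said to be {\it critical} for
$(\Phi,\Dset)$ if there exist $x\in\R^n$ and $w^*\in\W^*\setminus\{\nullv\}$
such that
\begin{equation}  \label{eq:crit}
  \Phi(x)-p\in\Dset,\qquad w^*\in\Ncone{\Dset}{\Phi(x)-p},\qquad
  \D\Phi(x)^*w^*=\nullv.
\end{equation}
\end{definition}

If $\dim\W<\infty$ or $\inte\Dset\ne\varnothing$, the separation theorem shows
that $p$ is not critical exactly when Robinson's qualification \cite{Robi76},
$$
  \nullv\in\inte\bigl[\Phi(x)-p+\D\Phi(x)\R^n-\Dset\bigr],
$$
holds at every solution $x$ of $\Phi(x)\in p+\Dset$.

The first part of the analysis concerns only critical points of scalar functions.
It will be applied to polynomials, but the induction requires analytic functions.
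Let $\Delta$ be the open unit disc in the complex plane. Let $H_n$ be the Hilbert
space of power series $\varphi(t)=\sum_\alpha\varphi_\alpha t^\alpha$ in $n$
variables with real square-summable coefficients, with
$\langle\varphi,\psi\rangle=\sum_\alpha\varphi_\alpha\psi_\alpha$; in particular
$H_0=\R$. Its elements are holomorphic on $\Delta^n$, and
$|\varphi|\le2^n\|\varphi\|$ on $\frac12\Delta^n$. Conversely, by Parseval's
identity, a bounded holomorphic function on $\Delta^n$ which is real at real
points belongs to $H_n$, and $\|\varphi\|\le\sup_{\Delta^n}|\varphi|$.

\begin{definition}[Controlled set]
A set $\A\subseteq H_n\times(-1,1)^n$ is said to be {\it controlled} if there is a
bounded mapping $z:\A\longrightarrow H_n$, whose values have zero constant term,
such that
\begin{equation}  \label{eq:control}
  |\varphi(s')-\varphi(s)|\le\langle\varphi,z(\varphi,s)-z(\varphi',s')\rangle,
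  \quad\forall(\varphi,s),(\varphi',s')\in\A.
\end{equation}
\end{definition}

The {\it saturation} of $\A$ is the set of all pairs $(\lambda\varphi+b,s)$ with
$(\varphi,s)\in\A$, $\lambda>0$ and $b\in\R$. If $\A$ is controlled, so is its
saturation: fix one such representation for each pair and assign to it
$z(\varphi,s)$. For a function $q$ defined near $\nullv\in\R^n$, write
$$
  q_{\delta,s}(t)=q(\delta(t-s)).
$$
The proof of the next lemma follows the scheme, going back to Morse
\cite{Mors39}, of restricting a function to the zero set of one of its
derivatives. What matters here is that the bound on $z$ does not deteriorate as
$\delta\downarrow0$.

\begin{lemma}  \label{lem:morse}
For every $n\ge0$ there is a countable family $\mathfrak A_n$ of saturated
controlled sets with the following property. If $q$ is real analytic near
$\nullv\in\R^n$ and $\nabla q(\nullv)=\nullv$, then there exist
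$\A\in\mathfrak A_n$ and $\rho\in(0,1)$ such that
$$
  (q_{\delta,s},s)\in\A,\quad\forall\delta\in(0,\rho],\ \forall s\in[-\rho,\rho]^n.
$$
\end{lemma}

\begin{proof}
The set of all pairs $(\varphi,s)$ with $\varphi$ constant is controlled by $z=0$.
It will be a member of $\mathfrak A_n$, and it takes care of constant functions
$q$, hence of the case $n=0$. Let $n\ge1$ and suppose that $\mathfrak A_{n-1}$ has
been constructed.

{\it Step 1: elimination of one variable.} Fix a homogeneous polynomial $h$ of
degree $d\ge2$, with $\|h\|=1$. Some derivative of order $d$ of $h$ is a nonzero
constant. After renaming the variables, write it as $\partial_n\partial^\beta h$,
with $|\beta|=d-1$. Note that $\partial^\beta h(\nullv)=0$. Apply the holomorphic
implicit function theorem at $(h,\nullv)$ to
$(\varphi,t)\mapsto\partial^\beta\varphi(t)$, with $\varphi$ in the
complexification of $H_n$. It provides $\kappa,\kappa'\in(0,1/2)$ such that, for
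$\|\varphi-h\|<2\kappa$ and $y\in\kappa\Delta^{n-1}$, the equation
$\partial^\beta\varphi(y,t_n)=0$ has exactly one solution $t_n=\xi(\varphi,y)$ in
$\kappa'\Delta$, and $\xi$ is holomorphic. One may also assume that
$\partial_n\partial^\beta\varphi(\nullv)\ne0$ for these $\varphi$. By uniqueness,
$\xi$ is real at real arguments, and it does not change when $\varphi$ is
multiplied by a number close to $1$. Define
$$
  F(\varphi)(\tau)=\varphi\bigl(\kappa\tau,\xi(\varphi,\kappa\tau)\bigr),
  \qquad\tau\in\Delta^{n-1}.
$$
This is a bounded holomorphic function of $(\varphi,\tau)$. By Cauchy's
inequalities, its first two derivatives in $\varphi$ are bounded on
$\|\varphi-h\|<\kappa$, uniformly in $\tau$. Moreover
$\D F(\varphi)\varphi=F(\varphi)$, by homogeneity. Let
$$
  U_h=\{\varphi\in H_n:\ \varphi(\nullv)=0,\ \|\varphi\|=1,\ \|\varphi-h\|<\kappa\}.
$$
The operators $\D F(\varphi):H_n\longrightarrow H_{n-1}$, $\varphi\in U_h$, are
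then uniformly bounded, and Taylor's formula at $\varphi'$ gives a constant $c$
with
\begin{equation}  \label{eq:second}
  \sup_{\Delta^{n-1}}|\D F(\varphi')\varphi-F(\varphi)|\le c\|\varphi-\varphi'\|^2,
  \quad\forall\varphi,\varphi'\in U_h.
\end{equation}

{\it Step 2: lifting of controlled sets.} Let $\A\in\mathfrak A_{n-1}$. Denote by
$\A_h$ the set of pairs $(\varphi,s)$, with $\varphi\in U_h$, such that for some
$\tau\in(-1,1)^{n-1}$
\begin{equation}  \label{eq:lift}
  s=(\kappa\tau,\xi(\varphi,\kappa\tau)),\qquad\partial_n\varphi(s)=0,\qquad
  (F(\varphi),\tau)\in\A.
\end{equation}
For such a pair the chain rule and the equality $\partial_n\varphi(s)=0$ give
$[\D F(\varphi)\psi](\tau)=\psi(s)$ for every $\psi\in H_n$. Take two pairs
$(\varphi,s),(\varphi',s')\in\A_h$, and let $z,z'$ be the values of the control of
$\A$ at $(F(\varphi),\tau)$ and $(F(\varphi'),\tau')$. Then
$\varphi(s)=F(\varphi)(\tau)$ and $\varphi(s')=[\D F(\varphi')\varphi](\tau')$.
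Using (\ref{eq:second}), then (\ref{eq:control}), then (\ref{eq:second}) again,
one finds
\begin{align*}
  |\varphi(s')-\varphi(s)|
  &\le|F(\varphi)(\tau')-F(\varphi)(\tau)|+c\|\varphi-\varphi'\|^2\\
  &\le\langle F(\varphi),z-z'\rangle+c\|\varphi-\varphi'\|^2\\
  &\le\langle\varphi,\D F(\varphi)^*z-\D F(\varphi')^*z'\rangle
     +c'\|\varphi-\varphi'\|^2,
\end{align*}
where $c'=c(1+\sup_\A\|z\|)$. As $\varphi$ and $\varphi'$ are unit vectors,
$\|\varphi-\varphi'\|^2=2\langle\varphi,\varphi-\varphi'\rangle$. So
(\ref{eq:control}) holds on $\A_h$ for the bounded mapping
$(\varphi,s)\mapsto\D F(\varphi)^*z+2c'\varphi$. Its constant term can be deleted,
since $\varphi(\nullv)=0$. Thus $\A_h$ is controlled.

{\it Step 3: the family $\mathfrak A_n$.} For each $d\ge2$, the homogeneous
polynomials of degree $d$ and norm $1$ form a compact set. Cover it by finitely
many sets $U_h$, with $h$ of degree $d$. Put into $\mathfrak A_n$ the saturations
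of the sets $\A_h$, for all these $h$ and all $\A\in\mathfrak A_{n-1}$.

Let $q$ be nonconstant, with $\nabla q(\nullv)=\nullv$. Owing to saturation, one
may assume that $q(\nullv)=0$ and that the lowest nonzero homogeneous part $q_d$
of $q$ has norm $1$. Then $d\ge2$, and $q_d\in U_h$ for one of the chosen $h$ of
degree $d$. Since
$\partial^\beta q(\nullv)=0\ne\partial_n\partial^\beta q(\nullv)$, there is a real
analytic function $\zeta$ near $\nullv\in\R^{n-1}$ with $\zeta(\nullv)=0$ and
$\partial^\beta q(y,\zeta(y))=0$. The function $\tilde q(y)=q(y,\zeta(y))$ has a
critical point at $\nullv$. Let $\A\in\mathfrak A_{n-1}$ be the set assigned to it
by the induction hypothesis.

Let $\varphi$ be the function $q_{\delta,s}-q_{\delta,s}(\nullv)$ divided by its
norm, and write $s=(\kappa\tau,s_n)$. As $(\delta,s)\to(0,\nullv)$, one has
$\delta^{-d}q_{\delta,s}\to q_d$ uniformly on $\Delta^n$. Hence $\varphi\in U_h$ for
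all small $(\delta,s)$. Clearly $\nabla\varphi(s)=\nullv$. By the uniqueness of
$\xi$,
$$
  \xi(\varphi,y)=s_n+\delta^{-1}\zeta(\delta(y-\kappa\tau))
  \quad\hbox{for $y$ near $\kappa\tau$}.
$$
It follows that $s_n=\xi(\varphi,\kappa\tau)$ and that
$F(\varphi)=\lambda\tilde q_{\kappa\delta,\tau}+b$ near $\tau$, for some
$\lambda>0$ and $b\in\R$. By the identity theorem this equality holds on
$\Delta^{n-1}$. As $\A$ is saturated, $(F(\varphi),\tau)\in\A$ for all small
$(\delta,s)$. So (\ref{eq:lift}) is fulfilled, and $(q_{\delta,s},s)$ belongs to the
saturation of $\A_h$.
\end{proof}

From now on $n\ge1$. Set $I=\{\alpha:\ 1\le|\alpha|\le n\}$ and
$V(s)=(s^\alpha)_{\alpha\in I}\in\R^I$. For a polynomial $\varphi$ of degree at
most $n$, let $[\varphi]=(\varphi_\alpha)_{\alpha\in I}$, so that
$\varphi(s)=\varphi(\nullv)+\langle[\varphi],V(s)\rangle$. Lemma \ref{lem:morse}
has the following geometric meaning.

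\begin{proposition}[Critical points and parallel faces]  \label{pro:faces}
There are nonempty compact convex sets $P_k^+,P_k^-\subseteq\R^I$, $k\in\N$, with
the following property. For each polynomial $q$ of degree at most $n$ with
$\nabla q(\nullv)=\nullv$, there exist $k$ and $\delta_0>0$ such that
$$
  V(s)\in\ccap(P_k^+,[q_{\delta,s}],0)-\ccap(P_k^-,[q_{\delta,s}],0),
  \quad\forall\delta\in(0,\delta_0],\ \forall s\in[0,1]^n.
$$
\end{proposition}

\begin{proof}
Fix $\A\in\mathfrak A_n$ and a rational $\rho\in(0,1)$. Let $\A'$ be the set of
pairs $(\varphi,s)$, where $\varphi$ is a polynomial of degree at most $n$ and
$s\in[0,1]^n$, such that $(\varphi(\cdot/\rho),\rho s)\in\A$. If $z$ is the value of
the control at the latter pair, put
$\hat z=(\rho^{-|\alpha|}z_\alpha)_{\alpha\in I}$. These vectors form a bounded set,
and (\ref{eq:control}) becomes
$$
  |\langle[\varphi],V(s')-V(s)\rangle|\le\langle[\varphi],\hat z-\hat z'\rangle,
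  \quad\forall(\varphi,s),(\varphi',s')\in\A'.
$$
If $\A'\ne\varnothing$, let $P^\pm$ be the closed convex hull of all the points
$\frac12(\hat z\pm V(s))$. The last inequality says that
$\frac12(\hat z\pm V(s))\in\ccap(P^\pm,[\varphi],0)$, and the difference of these two
points is $V(s)$. Countably many pairs $(P^+,P^-)$ are obtained in this way.
Finally, $q_{\delta,s}(\cdot/\rho)=q_{\delta/\rho,\rho s}$. So Lemma \ref{lem:morse}
provides $\A$ and a rational $\rho$ such that $(q_{\delta,s},s)\in\A'$ for all
$\delta\in(0,\rho^2]$ and $s\in[0,1]^n$.
\end{proof}

The second ingredient is a measure on $\W$ adapted to a given mapping
$\Phi:\R^n\longrightarrow\W$ of class $C^n$. Let $T_x$ be the Taylor polynomial of
order $n$ of $\Phi$ at $x$. By Taylor's formula and the uniform continuity of the
$n$-th derivatives on $[0,1]^n$, there are positive numbers $\eta_j\to0$ such that
\begin{equation}  \label{eq:taylor}
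  2^{-j|\alpha|}\|\partial^\alpha\Phi(x')-\partial^\alpha T_x(x')\|
  \le\epsilon_j:=\eta_j2^{-jn},\qquad0\le|\alpha|\le n,
\end{equation}
whenever $j\ge0$, $x,x'\in[0,1]^n$ and $\|x-x'\|_\infty\le2^{-j}$. Let $\Q_j$ be the
family of the $2^{jn}$ dyadic cubes $Q=x_Q+2^{-j}[0,1]^n$ contained in $[0,1]^n$.
Fix $e\in\W$ and identify $\R\times\R^I$ with $\R^m$. For $Q\in\Q_j$ define
$\Lambda_Q:\R^m\longrightarrow\W$ by
$$
  \Lambda_Q\tau=\tau_0e+\sum_{\alpha\in I}\tau_\alpha v_{Q,\alpha},\qquad
  v_{Q,\alpha}=\frac{2^{-j|\alpha|}}{\alpha!}\,\partial^\alpha\Phi(x_Q).
$$
The range of $\Lambda_Q$ varies with $Q$. The next lemma gives one measure which is
spread out along all these ranges, at infinitely many scales. As in
\cite{HunKal99}, it is the law of a random series.

\begin{lemma}  \label{lem:measure}
There exist a Borel probability measure $\mu$ on $\W$ with compact support, an
infinite set $J\subseteq\N$ and a constant $c$ such that
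$$
  \mu(E)\le c\,\sup_{w\in\W}\vol\{\tau\in[-1,1]^m:\ w+\Lambda_Q\tau\in E\}
$$
for every Borel set $E\subseteq\W$, every $j\in J$ and every $Q\in\Q_j$.
\end{lemma}

\begin{proof}
For $R\in\Q_i$, let $\hat R\in\Q_{i-1}$ be the cube containing $R$. Define
$b_{R,\beta}\in\W$ by
$$
  T_{x_R}(x)-T_{x_{\hat R}}(x)=\sum_{|\beta|\le n}\bigl(2^i(x-x_R)\bigr)^\beta\,
  b_{R,\beta},
$$
the term $T_{x_{\hat R}}$ being omitted if $i=0$. By (\ref{eq:taylor}), after
enlarging $\eta_0$ if necessary, $\|b_{R,\beta}\|\le\eta_i2^{-in}$. Let $Q\in\Q_j$ and
let $R_i\in\Q_i$, $0\le i\le j$, be the cubes containing $Q$. Adding the above
identities and differentiating at $x_Q$ gives, for $\alpha\in I$,
\begin{equation}  \label{eq:telescope}
  v_{Q,\alpha}=\sum_{i=0}^j\sum_{|\beta|\le n}\gamma^\alpha_{i,\beta}\,b_{R_i,\beta},
  \qquad|\gamma^\alpha_{i,\beta}|\le2^n\,2^{i-j}.
\end{equation}
Indeed, $\gamma^\alpha_{i,\beta}=\binom\beta\alpha2^{(i-j)|\alpha|}
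\bigl(2^i(x_Q-x_{R_i})\bigr)^{\beta-\alpha}$ if $\beta\ge\alpha$, it vanishes
otherwise, and $|\alpha|\ge1$.

The numbers $\sum_{i\le j}2^{(i-j)/2}\eta_i$ tend to $0$ as $j\to\infty$. Choose an
infinite set $J$ over which they are summable, and put
$$
  \lambda_i=\sum_{j\in J,\ j\ge i}2^{(i-j)/2},\qquad\hbox{so that}\qquad
  \sum_{i\ge0}\lambda_i\eta_i<\infty.
$$
Let $\theta_0$ and the $\theta_{R,\beta}$ be independent and uniformly distributed on
$[-1,1]$. Define $\mu$ as the law of
\begin{equation}  \label{eq:series}
  \theta_0e+\sum_{i\ge0}\lambda_i\sum_{R\in\Q_i}\sum_{|\beta|\le n}
  \theta_{R,\beta}\,b_{R,\beta}.
\end{equation}
The series converges absolutely and uniformly. Its sum is thus continuous on a
compact product of intervals, and $\mu$ has compact support.

Fix $j\in J$ and $Q\in\Q_j$. Freeze all variables except $\theta_0$ and the
$\theta_{R_i,\beta}$, $0\le i\le j$. The free variables form a vector $\theta$ in a
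cube $B=[-1,1]^l$, and (\ref{eq:series}) takes the form $w_0+L\theta$, with
$L:\R^l\longrightarrow\W$ linear. By (\ref{eq:telescope}), $\Lambda_Q=L\Theta$ for a
matrix $\Theta$ whose nonzero entries are a single $1$ and the numbers
$\gamma^\alpha_{i,\beta}/\lambda_i$. Since $\lambda_i\ge2^{(i-j)/2}$, the latter are
at most $2^n2^{(i-j)/2}$ in modulus. So the sum of the moduli of all entries is
bounded by a constant $c_0$ depending only on $n$. If $r_1,\dots,r_l$ are the
corresponding row sums, then $B+\Theta[-1,1]^m$ lies in a box $B'$ with
$$
  \vol B'=\prod_{i=1}^l(1+r_i)\cdot\vol B\le\exp(c_0)\vol B.
$$
Let $E'=\{\theta\in B:\ w_0+L\theta\in E\}$, and let $\varsigma$ be the supremum in the
statement. By Fubini's theorem,
$$
  2^m\vol E'=\int_{B'}\vol\{\tau\in[-1,1]^m:\ \theta+\Theta\tau\in E'\}\,d\theta
  \le\varsigma\exp(c_0)\vol B.
$$
Dividing by $\vol B$ and integrating over the frozen variables gives the assertion.
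\end{proof}

The main result can now be established.

\begin{theorem}[Sard theorem for convex sets]  \label{thm:sard}
Let $\W$ be a real Banach space. Suppose that:

(i) $\Phi:\R^n\longrightarrow\W$ is of class $C^n$;

(ii) $\Dset\subseteq\W$ is closed and convex;

(iii) either $\W$ is separable, or $\Dset$ is a cone with nonempty interior.

\noindent Then the set of critical right-hand sides for $(\Phi,\Dset)$ is negligible.
In particular, it has Lebesgue measure zero if $\dim\W<\infty$.
\end{theorem}

\begin{proof}
By (iii), there is a countable subset of $\W$ such that every nonzero normal to
$\Dset$ is positive at one of its points. Indeed, one can take a dense sequence in
the first case and a single point of $-\inte\Dset$ in the second. Moreover, $\R^n$
is a countable union of translates of $[0,1]^n$. So it suffices to fix $e\in\W$ and
$M\in\N$, and to consider the set $\Sigma$ of those $p$ which satisfy
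(\ref{eq:crit}) for some $x$ and $w^*$ with
\begin{equation}  \label{eq:normalize}
  x\in[0,1]^n,\qquad\|w^*\|\le M,\qquad\langle w^*,e\rangle=1.
\end{equation}
This set is closed. Indeed, the pairs $(x,w^*)$ range over a compact set, when
$\W^*$ has the weak${}^*$ topology. All the conditions pass to limits along nets,
because the $w^*$ are bounded and $\Phi(x)-p$ converges in norm.

It will be shown that $\mu(\Sigma)=0$, where $\mu$ is given by Lemma
\ref{lem:measure}. This is enough: $\mu$ does not depend on $\Dset$, and $\Sigma+w$ is
the set associated with $\Dset-w$, so $\Sigma$ will be Haar null.

For $Q\in\Q_j$ and $k\in\N$, let $E_{Q,k}$ be the set of those $p$ which satisfy
(\ref{eq:crit}) and (\ref{eq:normalize}) for some $w^*$ and some
$x=x_Q+2^{-j}s\in Q$ such that, for some $a\in\R^I$,
\begin{equation}  \label{eq:EQk}
  \max_{\alpha\in I}|a_\alpha-\langle w^*,v_{Q,\alpha}\rangle|\le M\epsilon_j,
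  \qquad V(s)\in\ccap(P_k^+,a,0)-\ccap(P_k^-,a,0).
\end{equation}
This set is closed, for the same reason as $\Sigma$.

{\it Claim 1. For every $p\in\Sigma$ there is $k$ such that
$p\in\bigcup_{Q\in\Q_j}E_{Q,k}$ for all large $j$.}

Let $x$ and $w^*$ correspond to $p$. The polynomial $q(y)=\langle w^*,T_x(x+y)\rangle$
has a critical point at $\nullv$. Let $k$ and $\delta_0$ be given by Proposition
\ref{pro:faces}. If $\delta=2^{-j}\le\delta_0$ and $x=x_Q+\delta s\in Q\in\Q_j$, then
$q_{\delta,s}(t)=\langle w^*,T_x(x_Q+\delta t)\rangle$. Hence $a=[q_{\delta,s}]$ has
components $\delta^{|\alpha|}\langle w^*,\partial^\alpha T_x(x_Q)\rangle/\alpha!$. By
(\ref{eq:taylor}) and Proposition \ref{pro:faces}, it satisfies (\ref{eq:EQk}).

{\it Claim 2. For every $k$ there is a constant $c_k$ such that
$\mu(E_{Q,k})\le c_k\epsilon_j$ for all $j\in J$ and $Q\in\Q_j$.}

Fix $w\in\W$ and put $\mathcal T=\{\tau\in[-1,1]^m:\ w+\Lambda_Q\tau\in E_{Q,k}\}$;
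assume it is nonempty. Regard $\R^I$ as the subspace $\tau_0=0$ of $\R^m$. For each
$\tau\in\mathcal T$ choose $x,s,w^*,a$ as in the definition of $E_{Q,k}$, and set
$$
  y=V(s)-\tau,\qquad u=\Lambda_Q^*w^*,\qquad d=\Phi(x)-w-\Lambda_Q\tau\in\Dset.
$$
Note that $\|u\|\ge u_0=1$. Since $T_{x_Q}(x)=\Phi(x_Q)+\Lambda_QV(s)$, inequality
(\ref{eq:taylor}) gives
$$
  \|d-(\Phi(x_Q)-w+\Lambda_Qy)\|\le\epsilon_j.
$$
Let $y'$ and $d'$ correspond to another element of $\mathcal T$. As $w^*$ is normal to
the convex set $\Dset$ at $d$,
$$
  \langle u,y'-y\rangle\le\langle w^*,d'-d\rangle+2M\epsilon_j\le2M\epsilon_j.
$$
Thus $y\in\ccap(P,u,2M\epsilon_j)$, where $P\subseteq[-2,2]^m$ is the closed convex
hull of all the points $y$. On the other hand, (\ref{eq:EQk}) yields $V(s)=y^+-y^-$
with $y^\pm\in\ccap(P_k^\pm,u,c\epsilon_j)$, where $c$ depends only on $M$, $n$ and
the diameters of $P_k^\pm$. With $c'=c+2M$, it follows that
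$$
  \tau=y^+-(y^-+y)\in\ccap(P_k^+,u,c'\epsilon_j)-\ccap(P_k^-+P,u,c'\epsilon_j).
$$
By Lemma \ref{lem:caps}, $\vol\mathcal T$ is at most $\epsilon_j$ times a constant
independent of $w$, $j$ and $Q$. Lemma \ref{lem:measure} now proves the claim.

By Claim 2, $\mu\bigl(\bigcup_{Q\in\Q_j}E_{Q,k}\bigr)\le c_k\eta_j$ for $j\in J$, and
$\eta_j\to0$. By Fatou's lemma, for each $k$ the points belonging to these unions for
all large $j$ form a $\mu$-null set. By Claim 1, these countably many sets cover
$\Sigma$.
\end{proof}


\section{Weak efficiency conditions via perturbation of the right-hand side}
\label{Sect:4}

Let $\ell^\infty(\Omega,\Z)$ be the Banach space of bounded mappings from $\Omega$ to
$\Z$. The constraints of $\VOP$ will be subject to the following hypotheses.

\smallskip
(H1) $C\ne\Z$, and there is $e\in\inte C$.

(H2) $\W$ is a Banach space, continuously embedded in $\ell^\infty(\Omega,\Z)$ and
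containing the constant mapping $e$, and $\Phi(x)=g(\cdot,x)$ defines a mapping
$\Phi:\R^n\longrightarrow\W$ of class $C^n$.

(H3) $S$ is closed and convex, and it is a countable union of $C^n$ submanifolds of
$\R^n$.

\begin{remark}
For $\W=\ell^\infty(\Omega,\Z)$, hypothesis (H2) asks that $g$ and its $x$-derivatives
up to order $n$ be bounded in $\omega$ for each $x$, and continuous in $x$ uniformly
in $\omega$. No structure on $\Omega$ is involved. If $\Omega$ is compact and these
derivatives are jointly continuous, one may take for $\W$ the space of continuous
mappings. In this way the right-hand side can be kept as regular as the data.
Hypothesis (H3) holds for every closed convex semialgebraic set, since such a set is
a finite union of analytic manifolds (see \cite{DrIoLe16}).
\end{remark}

The strong slope of $\nu_p$ at $x\in S$, relative to $S$, is
$$
  |\nabla_S\nu_p|(x)=\limsup_{S\ni x'\to x}
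  \frac{\max\{\nu_p(x)-\nu_p(x'),0\}}{\|x-x'\|}.
$$
Assertion (b) below is the condition $\CQ$ of \cite[Lemma 3.4]{Uder21}, together with
the resulting error bound.

\begin{theorem}[Generic qualification of robust constraints]  \label{thm:cq}
Suppose that (H1)--(H3) hold. Then there is a negligible set $\Sigma\subseteq\W$ such
that, for every $p\in\W\setminus\Sigma$ and every $\bar x\in\Solv_p$:

(a) there exist $x_0\in S$ and $\gamma>0$ with
$$
  \ball{g(\omega,\bar x)-p(\omega)+\D_xg(\omega,\bar x)(x_0-\bar x)}{2\gamma}
  \subseteq C,\quad\forall\omega\in\Omega;
$$

(b) there exist $\sigma,r>0$ such that every $x\in\ball{\bar x}{r}\cap S$ with
$\nu_p(x)>0$ satisfies
$$
  |\nabla_S\nu_p|(x)\ge\sigma\qquad\hbox{and}\qquad
  \dist{x}{\Solv_p}\le\sigma^{-1}\nu_p(x).
$$
\end{theorem}

\begin{proof}
The set $\Dset=\{w\in\W:\ w(\Omega)\subseteq C\}$ is a closed convex cone, and
$e\in\inte\Dset$. By (H3), $S$ is the union of the ranges of countably many $C^n$
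mappings $\chi_i:\R^n\longrightarrow\R^n$. Let $\Sigma$ be the set of those $p$ which
are critical for some pair $(\Phi\circ\chi_i,\Dset)$. It is negligible by Theorem
\ref{thm:sard}. Fix $p\notin\Sigma$ and $\bar x\in\Solv_p$, and put
$\bar w=\Phi(\bar x)-p\in\Dset$.

(a) Assume that the convex set $\bar w+\D\Phi(\bar x)(S-\bar x)$ does not meet
$\inte\Dset$. By separation there is $w^*\ne\nullv$ with
$$
  \langle w^*,w\rangle\le\langle w^*,\bar w+\D\Phi(\bar x)(x-\bar x)\rangle,
  \quad\forall w\in\Dset,\ \forall x\in S.
$$
The choice $x=\bar x$ shows that $w^*\in\Ncone{\Dset}{\bar w}$. Write
$\bar x=\chi_i(\bar t)$. The choice $w=\bar w$ shows that $\bar t$ minimizes
$t\mapsto\langle w^*,\D\Phi(\bar x)\chi_i(t)\rangle$, whence
$\D(\Phi\circ\chi_i)(\bar t)^*w^*=\nullv$. This contradicts $p\notin\Sigma$. So there
are $x_0\in S$ and $\lambda>0$ with
$\bar w+\D\Phi(\bar x)(x_0-\bar x)\in\lambda e+\Dset$. Any $\gamma>0$ with
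$\ball{\lambda e}{2\gamma}\subseteq C$ has the required property.

(b) For $x\in S$ and $t\in(0,1)$ put $x_t=x+t(x_0-x)\in S$. One has
$$
  \Phi(x_t)-p=(1-t)(\Phi(x)-p)+tw,\quad\hbox{where}\quad
  w=\Phi(x)-p+\frac{\Phi(x_t)-\Phi(x)}{t}.
$$
As $\Phi$ is of class $C^1$, assertion (a) provides $r,t_0\in(0,1)$ such that
$\ball{w(\omega)}{\gamma}\subseteq C$ for all $\omega$, whenever $\|x-\bar x\|\le r$ and
$t\le t_0$. Then $C$ contains $\ball{(1-t)z+tw(\omega)}{\gamma t}$ for every $z\in C$.
Estimating the distance to $C$ by the distance to these balls, one obtains
$$
  \nu_p(x_t)\le\max\{0,\nu_p(x)-\gamma t\}.
$$
With $\sigma=\gamma/(\|x_0-\bar x\|+1)$, one also has $\|x_t-x\|\le\gamma t/\sigma$.
Letting $t\downarrow0$ gives the slope estimate. Since $\nu_p$ is continuous and
$\nu_p(\bar x)=0$, one can reduce $r$ so that $\nu_p\le\gamma t_0$ on
$\ball{\bar x}{r}$. The choice $t=\nu_p(x)/\gamma$ then gives $x_t\in\Solv_p$, and the
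error bound follows.
\end{proof}

Once the qualification is available, efficiency conditions follow along known lines
(compare \cite{MorNgh13,Uder21,Ye12}). Two notions are needed to state them. The
mapping $f$ is {\it $K$-Lipschitz} near $\bar x$, with constant $\ell_f$ and vector
$k_0\in\inte K$, if $f(x')\in f(x)+\ell_f\|x-x'\|k_0-K$ for all $x,x'$ near $\bar x$.
It is {\it $B$-differentiable} at $\bar x$ if
$f(\bar x+v)=f(\bar x)+\D_Bf(\bar x;v)+o(\|v\|)$, with $\D_Bf(\bar x;\cdot)$ continuous
and positively homogeneous. Besides, put
$$
  C_e^\ominus=\{z^*\in C^\ominus:\ \langle z^*,e\rangle=-1\}.
$$
Let $\Gamma_p(\bar x)\subseteq\R^n$ be the set of all limits of sequences
$\D_xg(\omega_k,\bar x)^*z_k^*$, where $\omega_k\in\Omega$, $z_k^*\in C_e^\ominus$ and
$\langle z_k^*,g(\omega_k,\bar x)-p(\omega_k)\rangle\to0$. It plays the role of the set
of active gradients.

\begin{theorem}[Weak efficiency conditions for almost every right-hand side]
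\label{thm:eff}
Suppose that (H1)--(H3) hold, and let $p\in\W\setminus\Sigma$, with $\Sigma$ as in
Theorem \ref{thm:cq}. Then, for every choice of $\Y$, $K$ and $f$, every local w-eff.
solution $\bar x$ to $\VOP$ has the following properties.

(a) If $f$ is $K$-Lipschitz near $\bar x$, then $\bar x$ is a local w-eff. solution for
the criterion $f+\ell\sigma^{-1}\nu_p\,k_0$ over $S$, for every $\ell\ge\ell_f$.

(b) If $f$ is $B$-differentiable at $\bar x$, then
$$
  \D_Bf(\bar x;v)\notin-\inte K,\quad\forall v\in\Tang{S}{\bar x}\cap
  \Gamma_p(\bar x)^\ominus.
$$

(c) If $f$ is Fr\'echet differentiable at $\bar x$, there is
$y^*\in K^\oplus\setminus\{\nullv\}$ such that
\begin{equation}  \label{eq:rule}
  \nullv\in\D f(\bar x)^*y^*+\cone\Gamma_p(\bar x)+\Ncone{S}{\bar x}.
\end{equation}
If, in addition, $\Omega$ is a compact space and $\W$ consists of continuous mappings,
there are $\omega_1,\dots,\omega_n\in\Omega$ and $z_1^*,\dots,z_n^*\in C^\ominus$ such
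that
\begin{equation}  \label{eq:finiterule}
  \nullv\in\D f(\bar x)^*y^*+\sum_{i=1}^n\D_xg(\omega_i,\bar x)^*z_i^*
  +\Ncone{S}{\bar x},\qquad
  \langle z_i^*,g(\omega_i,\bar x)-p(\omega_i)\rangle=0.
\end{equation}
\end{theorem}

\begin{proof}
(a) Assume that $f(x)+\ell\sigma^{-1}\nu_p(x)k_0\in f(\bar x)-\inte K$ for points
$x\in S$ arbitrarily close to $\bar x$. Let $x'$ be a point of the closed set $\Solv_p$
nearest to $x$. Then $\|x'-\bar x\|\le2\|x-\bar x\|$, and
$\|x'-x\|\le\sigma^{-1}\nu_p(x)$ by Theorem \ref{thm:cq}(b). The $K$-Lipschitz property
gives $f(x')\in f(\bar x)-\inte K$, a contradiction.

(b) Since $e\in\inte C$, the set $C_e^\ominus$ is bounded and weak${}^*$ compact, and
$z\in C$ if and only if $\langle z^*,z\rangle\le0$ for all $z^*\in C_e^\ominus$. Let $\Pi$
be the closure of the set of pairs
\begin{equation}  \label{eq:pairs}
  \bigl(\langle z^*,g(\omega,\bar x)-p(\omega)\rangle,\ \D_xg(\omega,\bar x)^*z^*\bigr),
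  \qquad(\omega,z^*)\in\Omega\times C_e^\ominus.
\end{equation}
It is a compact subset of $(-\infty,0]\times\R^n$, and
$\Gamma:=\Gamma_p(\bar x)=\{x^*:\ (0,x^*)\in\Pi\}$. Put $v_0=x_0-\bar x$. By Theorem
\ref{thm:cq}(a), and since $\|z^*\|\ge1/\|e\|$ on $C_e^\ominus$,
\begin{equation}  \label{eq:v0}
  \langle x^*,v_0\rangle\le-2\gamma/\|e\|,\quad\forall x^*\in\Gamma.
\end{equation}

Suppose first that $v\in\cone(S-\bar x)$ and $\langle x^*,v\rangle<0$ for all
$x^*\in\Gamma$. By compactness there is $c>0$ with
$\min\{a,\langle x^*,v\rangle\}\le-c$ for all $(a,x^*)\in\Pi$. Hence
$a+t\langle x^*,v\rangle\le-ct$ on $\Pi$ for all small $t>0$. The remainder in the
first-order expansion of $g(\omega,\bar x+tv)$ is $o(t)$ uniformly in $\omega$, so
$\bar x+tv\in\Solv_p$ for all small $t>0$. Weak efficiency then gives
$\D_Bf(\bar x;v)\notin-\inte K$.

Now let $v\in\Tang{S}{\bar x}\cap\Gamma^\ominus$, and take $v_k\to v$ with
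$v_k\in\cone(S-\bar x)$. For each $\epsilon>0$, by (\ref{eq:v0}) the previous case
applies to $v_k+\epsilon v_0$ when $k$ is large. Let $k\to\infty$ and then
$\epsilon\downarrow0$.

(c) By (b), the convex cone $\D f(\bar x)[\Tang{S}{\bar x}\cap\Gamma^\ominus]$ can be
separated from $-\inte K$. So there is $y^*\in K^\oplus\setminus\{\nullv\}$ such that
$-\D f(\bar x)^*y^*$ lies in $[\Tang{S}{\bar x}\cap\Gamma^\ominus]^\ominus$, which is the
closure of $\Ncone{S}{\bar x}+\cone\Gamma$. This sum is closed. Indeed, consider a
convergent sequence $u_k^*+\lambda_kx_k^*$, with $u_k^*\in\Ncone{S}{\bar x}$,
$\lambda_k\ge0$ and $x_k^*$ in the compact set $\conv\Gamma$. As
$\langle u_k^*,v_0\rangle\le0$, inequality (\ref{eq:v0}) shows that $(\lambda_k)$ is
bounded, and one can pass to convergent subsequences. This proves (\ref{eq:rule}).

Under the additional assumption, the mapping in (\ref{eq:pairs}) is continuous on the
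compact space $\Omega\times C_e^\ominus$, so its range is already closed. By
Carath\'eodory's theorem, each element of $\cone\Gamma$ is a nonnegative combination of
at most $n$ elements of $\Gamma$. This gives (\ref{eq:finiterule}), with some $z_i^*$
possibly equal to $\nullv$.
\end{proof}

When the uncertainty enters affinely, finitely many perturbation parameters suffice.

\begin{corollary}[Affine uncertainty in finite-dimensional spaces]
Let $\Omega\subseteq\R^l$ be any nonempty compact set, let $C\subseteq\R^m$ satisfy (H1),
let $S$ satisfy (H3), and let $g_0,\dots,g_l:\R^n\longrightarrow\R^m$ be of class $C^n$.
Then, for Lebesgue almost every $(p_0,\dots,p_l)\in(\R^m)^{l+1}$, all the conclusions of
Theorems \ref{thm:cq} and \ref{thm:eff}, including (\ref{eq:finiterule}), hold for the
constraint
$$
  x\in S,\qquad g_0(x)-p_0+\sum_{i=1}^l\omega^i\,(g_i(x)-p_i)\in C,
  \quad\forall(\omega^1,\dots,\omega^l)\in\Omega.
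$$
\end{corollary}

\begin{proof}
Let $\W$ be the finite-dimensional space of restrictions to $\Omega$ of affine mappings
from $\R^l$ to $\R^m$. Then (H2) holds, and $\Sigma$ is Lebesgue null by Remark
\ref{rem:haar}. So is its inverse image under the linear surjection which sends
$(p_0,\dots,p_l)$ to the mapping $\omega\mapsto p_0+\sum_i\omega^ip_i$.
\end{proof}

The last result shows that the multiplier rule itself, and not only the qualification,
breaks down if the hypotheses are relaxed. The function on which the examples are built
is a monotone version of Whitney's counterexample \cite{Whit35}, obtained from a sum of
Cantor sets as in \cite{Grin85}.

\begin{proposition}[Sharpness]  \label{pro:sharp}
Let $\Z=\R$ and $C=(-\infty,0]$. In each of the following situations there are data, with
$f$ linear and $K$ an orthant, such that for every constant right-hand side $p\in(0,1)$
problem $\VOP$ has a w-eff. solution at which (\ref{eq:rule}) holds for no
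$y^*\ne\nullv$:

(a) $n\ge2$ is arbitrary, $\Omega$ is a singleton, $S=\R^n$, and $g$ is of class
$C^{n-1}$;

(b) $n=3$, $\Omega$ is compact, $S=\R^3$, and $g$ is a quadratic polynomial in $x$ with
coefficients continuous in $\omega$;

(c) $n=4$, $\Omega$ is a singleton, $g$ is a quadratic polynomial, and $S$ is a closed
convex set with boundary of class $C^2$.
\end{proposition}

\begin{proof}
(a) For $\lambda\in(0,1/2)$, the Cantor set
$E_\lambda=\{\sum_{k\ge1}a_k\lambda^k:\ a_k\in\{0,1\}\}\subseteq[0,1]$ has measure zero,
and its gaps of generation $k$ have length $\lambda^k(1-2\lambda)/(1-\lambda)$. Put
$\vartheta=2^{-n}$ and fix $\lambda<1/2$ with $\lambda^{n-1}>\vartheta$. On each gap of
$E_\lambda$ place a rescaled copy of one smooth bump function, positive exactly on that
gap, whose integral is the length of the corresponding gap of $E_\vartheta$. The bumps
have disjoint supports, and those of generation $k$ have $C^{n-2}$ norm
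$O((\vartheta/\lambda^{n-1})^k)$, which tends to $0$. So their sum is of class $C^{n-2}$.
Its primitive $\phi$ with $\phi(0)=0$ is of class $C^{n-1}$, nondecreasing on $\R$ and
strictly increasing on $[0,\max E_\lambda]$. Furthermore, $\phi'=0$ on $E_\lambda$ and
$\phi(\sum a_k\lambda^k)=\sum a_k\vartheta^k$. Define
$$
  \psi(x)=\sum_{i=1}^n2^{i-1}\phi(x_i).
$$
Expand $p\in(0,1)$ in base $2^n$, and each digit in base $2$. This produces
$\bar x\in E_\lambda^n$ with $\psi(\bar x)=p$ and $\nabla\psi(\bar x)=\nullv$. Since $p<1$,
some $\bar x_i$ is less than $\max E_\lambda$. Hence $\psi(x)>p$ whenever
$x\in\bar x+\inte\R^n_+$. Thus $\bar x$ is a w-eff. solution for $g=\psi$, $f(x)=-x$ and
$K=\R^n_+$. As $\Gamma_p(\bar x)=\{\nullv\}$, inclusion (\ref{eq:rule}) forces
$y^*=\nullv$.

(b) Take $\psi$, $f$, $K$ and $\bar x$ as above, with $n=3$, and let $L>0$ bound
$\|\D^2\psi\|$. On $\Omega=[-1,2]^3$ put
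$$
  g(\omega,x)=\psi(\omega)+\langle\nabla\psi(\omega),x-\omega\rangle-L\|x-\omega\|^2.
$$
Then $g(\omega,x)\le\psi(x)-\frac L2\|x-\omega\|^2$, and $g(x,x)=\psi(x)$ for
$x\in\Omega$. So near $\bar x$ the feasible region is the same as in (a), and $\bar x$ is
a local w-eff. solution. Its only active scenario is $\omega=\bar x$, and again
$\Gamma_p(\bar x)=\{\nullv\}$.

(c) With the same $\psi$ and $L$, let
$S=\{(x,t)\in\R^3\times\R:\ t\ge\psi(x)+L\|x\|^2\}$, $g(x,t)=t-L\|x\|^2$ and $f(x,t)=-x$.
Feasible points satisfy $\psi(x)\le p$, so $(\bar x,p+L\|\bar x\|^2)$ is a w-eff.
solution. At this point $\nabla g$ and all normals to $S$ are multiples of
$(-2L\bar x,1)$. Inclusion (\ref{eq:rule}) makes $(y^*,0)$ such a multiple, whence
$y^*=\nullv$.
\end{proof}

In case (b) weak efficiency is meant in the local sense, as in Theorem \ref{thm:eff}. The
three cases show, respectively, that the order $n$ in (H2) cannot be lowered to $n-1$,
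that the right-hand side must be allowed to depend on the scenario, and that convexity
alone is not enough in (H3).

\begin{remark}
(i) In Theorem \ref{thm:sard} the convexity of $\Dset$ cannot be traded for a boundary of
class $C^2$. For $n=3$, let $\Phi(x)=(x,0)$ and let $\Dset$ be the epigraph of $\psi$.
Then the range of $\Phi$ is tangent to the boundary of $p+\Dset$ for every
$p\in\R^3\times(-1,0)$. Nor can $\R^n$ be replaced by a Hilbert space, where Sard's
theorem fails for functions of class $C^\infty$ \cite{Kupk65}.

(ii) Unlike $\CQ$, the metric $C$-increase property, by which $\CQ$ is ensured in
\cite[Proposition 3.7]{Uder21}, is not generic. It requires inclusions
$\ball{G_p(x')}{\alpha r}\subseteq\ball{G_p(x)+C}{r}$ between enlargements, with
$\alpha>1$ and $r>0$. Take $S=\R$, $C=\R^2_+$ and $g(\omega,x)=(x,-x)$. The infimum of
$z_1+z_2$ is $-p_1-p_2-\sqrt2\,\alpha r$ on the first set and $-p_1-p_2-\sqrt2\,r$ on the
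second. So the inclusion fails for all $x$, $x'$ and all constant $p\in\R^2$, although
$\Solv_p\ne\varnothing$ whenever $p_1+p_2\le0$. Theorem \ref{thm:eff} therefore also
covers problems which are out of reach of that property.
\end{remark}


\end{document}
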